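# Faster Stochastic Mirror Descent for Non-Euclidean Tensor Decomposition Without Assuming Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies fiber-sampled stochastic mirror descent for canonical polyadic decomposition under non-Euclidean losses. Pu, Ibrahim, Fu and Hong showed that a Bregman stationarity measure falls to $O(T^{-1/2})$ in $T$ iterations, assuming that the iterates stay in a compact set. We improve both the rate and the assumption, while keeping their update, sampling rule and batch size. For the entropy kernel with nonnegativity or simplex constraints, a predetermined cyclic step-size schedule yields an iterate whose measure is $o(T^{-4/5})$. The same schedule attains $\tilde O(T^{-1})$ whenever the Łojasiewicz exponent is at most $2/3$. For smooth kernels with general semialgebraic convex constraints, a constant step attains $O(T^{-2/3})$. For nonnegative decompositions with coercive losses, we prove that the iterates are bounded with high probability, so the compactness assumption can be dropped.

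## I. Introduction

*Canonical polyadic decomposition* (CPD) expresses a multiway array as a short sum of rank-one terms. It is a basic tool for finding latent factors in signals, networks and text.

For counts, probabilities and spectra, a likelihood-based loss such as the Kullback–Leibler (KL) divergence is usually preferred to least squares [2]. Pu et al. [1] proposed SmartCPD for such losses. Each iteration samples one factor and a few tensor fibers, and takes a *stochastic mirror descent* (SMD) step.

Their main theorem gives the rate $T^{-1/2}$ for a measure that scales like a squared gradient norm. It leaves two issues. First, this is the rate for generic smooth objectives, whereas CPD objectives are real analytic. Second, the theorem assumes bounded iterates, although the scaling ambiguity of CPD makes the sublevel sets unbounded.

### A. Prior Works

**Table I.** Rates for squared stationarity measures.

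| Method | Added to plain SMD | Main conditions | Rate |
|---|---|---|---|
| SmartCPD [1] | nothing | bounded iterates | $T^{-1/2}$ |
| SMD [3]–[5] | nothing | global relative smoothness or weak convexity | $T^{-1/2}$ |
| SGD [6] | averaging | Euclidean, unconstrained, Lipschitz Hessian | $\tilde O(T^{-4/7})$ |
| Reshuffling [7] | sampling without replacement | global relative smoothness | $T^{-2/3}$ |
| iTableSMD [8] | variance reduction, inertia | global relative smoothness, Lipschitz kernel gradient | $T^{-1}$ |
| **This work** | cyclic steps, output rule | entropy kernel, coercive analytic loss | $o(T^{-4/5})$ |

For nonconvex SMD with independent samples, $T^{-1/2}$ has remained the benchmark; see the discussion in [7]. It is optimal over all smooth functions [9], but the hard instances change with $T$. Variance reduction reaches $T^{-1}$ by using stored or full gradients. The analysis in [8] excludes the entropy kernel.

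Łojasiewicz inequalities have been applied to Euclidean stochastic gradient descent (SGD) in two ways. A global inequality, which rules out saddle points, gives finite-time rates [10]. Local inequalities give asymptotic almost sure rates [11], [12]. The closest results to ours are [6] and [13]. Masiha et al. [13] analyze stochastic *cubic Newton* under a *global* inequality, and their complexity corresponds to our exponent $\gamma$. We reach that exponent with first-order updates, only local inequalities, and no knowledge of the Łojasiewicz exponent.

Several of our tools are borrowed:

- The envelope inequality comes from [1], [3], [4], and the change of coordinates from [14].
- The principle that iterates either descend or stay localized comes from [15], [6]. The Hessian is split by sign in [6]. Solving the unstable part backward in time is the classical shadowing device of dynamical systems.
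- Using the Łojasiewicz inequality across several critical values follows deterministic work such as [16].
- Cyclic and geometrically decaying steps appear in [17], [18].
- The conservation of column imbalances is known for gradient and mirror flows [19], [20].

### B. Contributions

- **A faster rate for the same update.** We prove the rate $\tilde O(T^{-\gamma})$ with $\gamma=4\theta/(7\theta-2)\in(4/5,1]$, where $\theta$ is a Łojasiewicz exponent. The returned iterate is selected without evaluating the objective or its full gradient.
- **General constraints.** With a smooth kernel and any semialgebraic convex constraints, the step $T^{-2/3}$ gives the rate $T^{-2/3}$.
- **Boundedness as a conclusion.** For nonnegative CPD with a coercive loss, we prove that the iterates stay in a fixed compact set with high probability.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $N_{\mathcal C}$ for the normal cone of a convex set, and $\mathbb E_t$ for expectation given the samples before iteration $t$. The symbols $C,c$ denote positive constants that may change from line to line. They may depend on the problem, the kernel, and the set $\mathcal K$ and parameter $\rho$ introduced below. They never depend on $T$ or the step sizes.

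## II. CPD under Non-Euclidean Losses

Let $X\in\mathbb R^{I_1\times\cdots\times I_N}$ be the data. Stack the entries of the factors $A_n\in\mathbb R^{I_n\times R}$ into $x\in\mathbb R^d$, and let $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_N$. The problem is

$$
\min_{x\in\mathcal A}F(x)=\frac1{I_1\cdots I_N}\sum_{\mathbf i}\ell\big(X_{\mathbf i},M_{\mathbf i}(x)\big),\qquad M_{\mathbf i}(x)=\sum_{r=1}^R\prod_{n=1}^NA_n(i_n,r).\tag{1}
$$

The following is assumed throughout.

**Assumption 1.** Each $\mathcal A_n$ is nonempty, closed and convex. Each $\ell(X_{\mathbf i},\cdot)$ is bounded below on $M_{\mathbf i}(\mathcal A)$ and real analytic on an open set containing $M_{\mathbf i}(\mathcal A)$.

Every loss tabulated in [1] satisfies this on its stated domain, with the offset $\epsilon>0$ used there.

A loss is *coercive* if $\ell(X_{\mathbf i},m)\to\infty$ as $m\to+\infty$ for every $\mathbf i$. Examples are:

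- least squares;
- the KL loss $m-X_{\mathbf i}\log(m+\epsilon)$;
- the Itakura–Saito loss $X_{\mathbf i}/(m+\epsilon)+\log(m+\epsilon)$;
- the $\beta$-divergences with $\beta>0$.

## III. Proposed Approach

### A. Preliminaries

The kernel $\phi$ is a closed convex function of one variable. We take it to be real analytic, with $\phi''>0$, on the interior $\Omega$ of its domain. For $x\in\Omega^d$, put
$$D(y,x)=\sum_i\big[\phi(y_i)-\phi(x_i)-\phi'(x_i)(y_i-x_i)\big].$$

At iteration $t$, SmartCPD draws a mode uniformly, and then a uniform batch of its fibers. The batch size is fixed and may equal one. Let $g^t$ be the sampled block gradient, padded with zeros. It is bounded when $x^t$ ranges over a compact subset of $\mathcal A$, and $\mathbb E_tg^t=\nabla F(x^t)/N$. The update, which changes only the sampled block, is

$$
x^{t+1}=\arg\min_{y\in\mathcal A}\ \eta_t\langle g^t,y\rangle+D(y,x^t).\tag{2}
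$$

We keep the stationarity measure of [1]. For a sufficiently large constant $\rho$, written $1/(2\lambda)$ there, let

$$
\mathcal M(x)=\min_{y\in\mathcal A}\ F(y)+\rho D(y,x),\qquad \mathcal D(x)=D(\hat x,x),\tag{3}
$$

where $\hat x$ is the minimizer. With $\eta_t=T^{-1/2}$ and iterates in a compact set, [1, Theorem 1] gives $\min_{t\le T}\mathbb E\,\mathcal D(x^t)\le CT^{-1/2}$.

### B. Step-Size Cycles

Fix a budget $T$. For an integer $j\ge1$, put
$$\Lambda=\lceil\log_2T\rceil,\qquad h=2^{-j},\qquad P=\Lambda^2h^{-4}.$$
A *$j$-cycle* uses each of the following $2j$ step sizes, in order, for $P$ iterations:
$$\frac1P,\ \frac2P,\ \frac4P,\ \dots,\ \frac{2^{j-1}}P,\ \frac{2^{j-1}}P,\ \dots,\ \frac4P,\ \frac2P,\ \frac1P.$$
If $\tau$ denotes the sum of the steps in a cycle, then

$$
\frac1h\le\tau\le\frac2h,\qquad \eta_t\le\frac{h^3}{\Lambda^2},\qquad \sum_{\rm cycle}\eta_t^2\le\frac{h^2}{\Lambda^2}\le P^{-1/2}.\tag{4}
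$$

There is one *stage* for each $j$ with $T^{3/4}\le P\le T$. The stages share the budget equally, and each runs as many complete $j$-cycles as fit. Let $K$ be that number. Both $j$ and the number of stages are at most $\Lambda$, so

$$
K\ge\Big\lfloor\frac{Th^4}{2\Lambda^4}\Big\rfloor,\qquad \sum_{\text{all }t}\eta_t^2\le\sum_{\rm stages}\frac{T}{2P^{3/2}}\le T^{-1/8}.\tag{5}
$$

Also, $h\to0$ uniformly over the stages as $T\to\infty$.

### C. SmartCPD with Cyclic Steps

Define $u(x)$ by applying a primitive of $\sqrt{\phi''}$ to each entry of $x$. For the entropy kernel, $u_i=2\sqrt{x_i}$. Write $u^t=u(x^t)$.

> **Algorithm 1.**
> 1. Run (2) through the stages, one after another.
> 2. In a stage with cycle boundaries $t_0<\dots<t_K$, record
> $$B_k=\max_{t_{k-1}\le t\le t_{k+1}}\|u^t-u^{t_{k-1}}\|,\qquad 1\le k<K.$$
> 3. Return the iterate $x^{\rm out}=x^{t_k}$ with the smallest score $B_k+h$ over all stages and all $k$.

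**Remark 1.** The scores can be maintained with a constant number of copies of the factors and $O(I_nR)$ work per update of mode $n$. The schedule depends only on $T$.

## IV. Convergence Analysis

Fix a compact set $\mathcal K\subset\mathcal A$. Put $\mathcal K_+=\mathcal K\cap\Omega^d$, and let $x^0\in\mathcal K_+$. We consider three settings.

- **(S1) Entropy.** Here $\phi(a)=a\log a$, and each $\mathcal A_n$ is the nonnegative orthant or the set of column-stochastic matrices. The iterates stay positive, but $\mathcal K$ may meet the boundary.
- **(S2) Inactive constraints.** Here $\mathcal K\subset\Omega^d\cap\operatorname{int}\mathcal A$.
- **(S3) General constraints.** Here $\mathcal K\subset\Omega^d$ and $\mathcal A$ is semialgebraic.

Let $\mathcal S$ be the event that all iterates lie in $\mathcal K$. The hypothesis of [1] is that $\mathcal S$ always occurs. We begin with a local, pathwise form of their descent lemma.

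**Lemma 1.** *In each setting there is $\rho_0$ such that the following holds for any fixed $\rho\ge\rho_0$. On $\mathcal K_+$, the point $\hat x$ is unique, $\mathcal D$ is bounded, and*

$$
F(x)-1\le\mathcal M(x)\le F(x),\qquad \langle\nabla F(x),\hat x-x\rangle\le-\tfrac\rho2\mathcal D(x).\tag{6}
$$

*If $x^t\in\mathcal K_+$ and $\eta_t\le c$, then $\|x^{t+1}-x^t\|\le C\eta_t$ and*

$$
\mathcal M(x^{t+1})\le\mathcal M(x^t)-c_1\eta_t\mathcal D(x^t)+\eta_t\zeta_t+c_2\eta_t^2.\tag{7}
$$

*Here $c_1,c_2>0$ are constants, $\mathbb E_t\zeta_t=0$, and $|\zeta_t|\le C\sqrt{\mathcal D(x^t)}$.*

*Proof.* See Appendix A.

Fix such a $\rho$. In the first two settings, the update is nearly an SGD step in the coordinates $u$.

**Lemma 2.** *In (S1) and (S2), there is a smooth, compactly supported $f:\mathbb R^d\to\mathbb R$, analytic near $u(\mathcal K)$, such that $\mathcal D(x)\le C\|\nabla f(u(x))\|^2$ on $\mathcal K_+$. Moreover, if $x^t\in\mathcal K_+$ and $\eta_t\le c$, then*

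$$
u^{t+1}=u^t-\eta_t\big(\nabla f(u^t)+\xi^t+b^t\big),\qquad \mathbb E_t\xi^t=0,\quad\|\xi^t\|\le C,\quad\|b^t\|\le C\eta_t.\tag{8}
$$

*Proof.* See Appendix B.

Analyticity enters through the Łojasiewicz inequality, in the following special case of [21, Theorem 3.1].

**Fact 1.** *Let $\mathcal C$ be closed, convex and semialgebraic, and let $G$ be real analytic near $p\in\mathcal C$. There are $\theta_p\in(0,1)$ and $C_p$ such that*
$$|G(y)-G(p)|^{\theta_p}\le C_p\operatorname{dist}\big(0,\nabla G(y)+N_{\mathcal C}(y)\big)$$
*for all $y\in\mathcal C$ near $p$.*

At a nonstationary $p$, every exponent works. At any $p$, the exponent may be increased. Now let $G$ be analytic near a compact set $\mathcal Y\subset\mathcal C$, and cover $\mathcal Y$ by finitely many such neighborhoods. This gives a finite set $\mathcal V\subset\mathbb R$ and $\theta\in[2/3,1)$ with

$$
\operatorname{dist}(G(y),\mathcal V)^\theta\le C\operatorname{dist}\big(0,\nabla G(y)+N_{\mathcal C}(y)\big)\quad\text{for all }y\in\mathcal C\text{ near }\mathcal Y.\tag{9}
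$$

In (S1) and (S2), $\theta$ denotes any such exponent for $G=f$, $\mathcal C=\mathbb R^d$ and $\mathcal Y=u(\mathcal K)$.

The next three lemmas concern Algorithm 1 in (S1) or (S2), with $T$ sufficiently large. Put $H_k=\nabla^2f(u^{t_{k-1}})$ and $\kappa=\Lambda^{-1/2}$. From the first exit from $\mathcal K$ onward, set $\xi^t=0$, and set $H_k=0$ if the exit has occurred by time $t_{k-1}$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which the following holds. For every stage and $1\le k<K$, there are vectors $z_k^t$, $t_{k-1}\le t\le t_{k+1}$, with*

$$
z_k^{t+1}=z_k^t-\eta_t(H_kz_k^t+\xi^t),\qquad\|z_k^t\|\le C\kappa h,\qquad\|H_kz_k^{t_k}\|\le Ch^2.\tag{10}
$$

*Proof.* See Appendix C.

Subtracting these vectors removes the noise from the trajectory. This lets us show that a small score certifies stationarity, and that a small score must occur.

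**Lemma 4.** *On $\mathcal S\cap\mathcal G$, in every stage, $\mathcal D(x^{t_k})\le C(B_k+h)^4$ for $1\le k<K$.*

*Proof.* See Appendix D.

**Lemma 5.** *There is a constant $C_0$ such that, on $\mathcal S\cap\mathcal G$, every stage with $K\ge C_0\Lambda h^{2/\theta-3}$ contains an index $k$ with $B_k\le h$.*

*Proof.* See Appendix E.

The last lemma uses the multilinear structure of (1) to construct $\mathcal K$.

**Lemma 6.** *Let the loss be coercive. Suppose that the kernel and constraints are as in (S1), or that $\phi(a)=a^2/2$ and every $\mathcal A_n$ is the nonnegative orthant. For each $x^0\in\mathcal A\cap\Omega^d$ there is a compact $\mathcal K\subset\mathcal A$ with the following property. For every finite or infinite deterministic step sequence with $V=\sum_t\eta_t^2\le c$,*
$$\Pr(\mathcal S)\ge1-Ce^{-c/V}.$$

*Proof.* See Appendix F.

We can now state the main result.

**Theorem 1.** *There are constants $C,T_0$ such that the following hold for all $T\ge T_0$. In parts 1) and 2), they are uniform over $x^0\in\mathcal K_+$.*

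*1) In (S1) and (S2), let $\gamma=4\theta/(7\theta-2)\in(4/5,1]$. Algorithm 1 satisfies*
$$\Pr\Big(\mathcal S\ \text{ and }\ \mathcal D(x^{\rm out})>C\big(\log^5T/T\big)^{\gamma}\Big)\le T^{-3}.$$
*In particular, if $\Pr(\mathcal S)=1$ as in [1], then*
$$\mathbb E\,\mathcal D(x^{\rm out})\le C\big(\log^5T/T\big)^\gamma=o(T^{-4/5}).$$

*2) In (S3), the iteration (2) with $\eta_t=T^{-2/3}$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\min_{t<T}\mathcal D(x^t)\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal S}\Big(\frac1T\sum_{t<T}\sqrt{\mathcal D(x^t)}\Big)^2\Big]\le CT^{-2/3}.$$

*3) Under the hypotheses of Lemma 6, and with its set $\mathcal K$, both schedules have $\Pr(\mathcal S)\ge1-T^{-3}$. Thus, in (S1) with a coercive loss, and with no assumption on the iterates,*
$$\mathcal D(x^{\rm out})\le C\big(\log^5T/T\big)^\gamma\quad\text{with probability at least }1-2T^{-3}.$$

*Proof.* See Appendix G.

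For diminishing steps, [1] proves $\liminf_t\mathbb E\,\mathcal D(x^t)=0$. Concatenating our schedules gives a pathwise rate.

**Corollary 1.** *In (S1), run Algorithm 1 with budgets $2^q$, $q\ge q_0$, each run continuing from the last iterate of the previous one. Then $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Almost surely on the event that the iterates eventually stay in $\mathcal K$, the latest output at time $t$ has $\mathcal D\le C(\log^5t/t)^\gamma$ for all large $t$. For a coercive loss, large $q_0$, and $\mathcal K$ from Lemma 6, that event has probability at least $1-C\exp(-c2^{q_0/8})$.*

*Proof.* The sums follow from (4) and (5). Apply part 1) conditionally on the start of each run, and then the Borel–Cantelli lemma. For large $t$, the latest completed run has budget at least $t/4$. The last claim is Lemma 6 with $V\le C2^{-q_0/8}$. ∎

**Remark 2.** Suppose the critical points of $f$ in $u(\mathcal K)$ lie on nondegenerate (Morse–Bott) critical manifolds. Their exponent is then $1/2$, so we may take $\theta=2/3$ and $\gamma=1$.

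**Remark 3 (scope).** The constants are not explicit, and we do not claim that $4/5$ is optimal. Our output index depends on the trajectory, whereas [1] bounds the best deterministic index. For noncoercive losses or signed factors on unbounded constraint sets, the results remain conditional on $\mathcal S$. Finally, for the entropy kernel, a small $\mathcal D$ does not certify the sign conditions on multipliers at the boundary [22]. This limitation also applies to [1], and does not arise in (S2) or (S3).

## V. Conclusion

With suitable step sizes, the SmartCPD update converges faster than $T^{-1/2}$. The rate is $o(T^{-4/5})$ for the entropy kernel and for inactive constraints, and $O(T^{-2/3})$ for smooth kernels with semialgebraic convex constraints. For nonnegative CPD with a coercive loss, boundedness need not be assumed. Whether $\tilde O(T^{-1})$ is attainable for every Łojasiewicz exponent is left open.

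## References

[1] W. Pu, S. Ibrahim, X. Fu, M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562.

[2] D. Hong, T. Kolda, J. Duersch, "Generalized canonical polyadic tensor decomposition," *SIAM Review*, 2020.

[3] S. Zhang, N. He, "On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization," arXiv:1806.04781.

[4] D. Davis, D. Drusvyatskiy, K. MacPhee, "Stochastic model-based minimization under high-order growth," arXiv:1807.00255.

[5] I. Fatkhullin, N. He, "Taming nonconvex stochastic mirror descent with general Bregman divergence," AISTATS, 2024.

[6] C. Fang, Z. Lin, T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," COLT, 2019.

[7] J. Qiu, L. Mei, J. Zhang, "Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning," arXiv:2603.16042.

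[8] Z. Liu, Q. Wang, C. Cui, Y. Xia, "Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition," arXiv:2402.15771.

[9] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] X. Fontaine, V. De Bortoli, A. Durmus, "Convergence rates and approximation results for SGD and its continuous-time counterpart," COLT, 2021.

[11] V. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, 2015.

[12] J. Qiu, B. Ma, A. Milzarek, "Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis," arXiv:2405.16954.

[13] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash, P. Thiran, "Stochastic second-order methods improve best-known sample complexity of SGD for gradient-dominated function," arXiv:2205.12856.

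[14] E. Amid, M. Warmuth, "Reparameterizing mirror descent as gradient descent," NeurIPS, 2020.

[15] C. Jin, P. Netrapalli, M. Jordan, "Accelerated gradient descent escapes saddle points faster than gradient descent," COLT, 2018.

[16] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, 2023.

[17] L. Smith, "Cyclical learning rates for training neural networks," WACV, 2017.

[18] R. Ge, S. Kakade, R. Kidambi, P. Netrapalli, "The step decay schedule," NeurIPS, 2019.

[19] S. Du, W. Hu, J. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," NeurIPS, 2018.

[20] S. Marcotte, R. Gribonval, G. Peyré, "Keep the momentum: Conservation laws beyond Euclidean gradient flows," arXiv:2405.12888.

[21] J. Bolte, A. Daniilidis, A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, 2007.

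[22] H. Chen, J. Li, A. M.-C. So, "Spurious stationarity and hardness results for mirror descent," arXiv:2404.08073.

# Supplementary Materials

## Appendix A: Proof of Lemma 1

By compactness there are $r_0,\sigma,L>0$ with the following property. For every $x\in\mathcal K_+$, on the set $\{y\in\mathcal A:\|y-x\|\le r_0\}$, the function $D(\cdot,x)$ is $\sigma$-strongly convex and $\|\nabla F\|,\|\nabla^2F\|\le L$. In (S2) and (S3), choose $r_0$ so that these sets lie in one compact subset of $\Omega^d$.

Convexity along segments gives

$$
D(y,x)\ge\tfrac\sigma2\|y-x\|\min\{\|y-x\|,r_0\},\qquad y\in\mathcal A.\tag{11}
$$

Hence the minima in (2) and (3) are attained. Comparing with $y=x$ in (3) gives $\mathcal M(x)\le F(x)$ and
$$\rho\mathcal D(x)\le F(x)-F(\hat x)\le\max_{\mathcal K}F-\inf_{\mathcal A}F.$$
For large $\rho$, (11) then forces $\|\hat x-x\|\le\min\{r_0,1/L\}$. Thus $\mathcal M(x)\ge F(\hat x)\ge F(x)-1$.

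If also $\rho\ge2L/\sigma$, the objective in (3) is strongly convex on that ball, so $\hat x$ is unique. Moreover,
$$\langle\nabla F(x),\hat x-x\rangle\le F(\hat x)-F(x)+\tfrac L\sigma\mathcal D(x)\le-\tfrac\rho2\mathcal D(x).$$

Now write $x,x^+,g,\eta$ for $x^t,x^{t+1},g^t,\eta_t$. Comparing with $y=x$ in (2) gives $D(x^+,x)\le\eta\|g\|\|x^+-x\|$. By (11), $\|x^+-x\|\le C\eta$ for small $\eta$, and so $x^+\in\Omega^d$ in every setting.

The optimality condition for (2) and the three-point identity give
$$D(\hat x,x^+)\le\mathcal D(x)+\eta\langle g,\hat x-x^+\rangle\le\mathcal D(x)+\eta\langle g,\hat x-x\rangle+C\eta^2.$$
Insert this into $\mathcal M(x^+)\le F(\hat x)+\rho D(\hat x,x^+)$ and use (6). We obtain (7) with $c_1=\rho^2/(2N)$ and $\zeta_t=\rho\langle g-\mathbb E_tg,\hat x-x\rangle$. The bound on $\zeta_t$ follows from $\|\hat x-x\|^2\le2\mathcal D(x)/\sigma$. ∎

## Appendix B: Proof of Lemma 2

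In each case we define an analytic map $x(u)$ near $u(\mathcal K)$ and set $f(u)=F(x(u))/N$. We then multiply $f$ by a smooth cutoff equal to one near $u(\mathcal K)$.

*Setting (S1).* On an orthant column, let $x_i(u)=u_i^2/4$. On a simplex column, let $x_i(u)=u_i^2/\sum_lu_l^2$, with the sum taken over that column.

For $g\in\mathbb R^d$, define $(\Pi_xg)_i=g_i$ on orthant columns and $(\Pi_xg)_i=g_i-\sum_lx_lg_l$ on simplex columns. Put $p=\Pi_x\nabla F(x)$. At $u=u(x)$, differentiation gives $\partial_if=u_ip_i/(2N)$. Hence
$$\|\nabla f(u(x))\|^2=N^{-2}\sum_ix_ip_i^2.$$

The update multiplies $x_i$ by $e^{-\eta g_i}$ and normalizes the simplex columns. Taking square roots,
$$u_i^+=u_i-\tfrac\eta2u_i(\Pi_xg)_i+O(\eta^2),$$
uniformly on $\mathcal K_+$. The first-order term has conditional mean $-\eta\,\partial_if$, which proves (8).

Let $q=-4p/\rho$. The simplex columns of $\hat x-x$ sum to zero, so (6) gives $2\mathcal D(x)\le\langle q,\hat x-x\rangle$. Fenchel's inequality for the entropy gives
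$$\langle q,\hat x-x\rangle\le\mathcal D(x)+\sum_ix_i(e^{q_i}-1-q_i).$$
Since $q$ is bounded, $\mathcal D(x)\le C\sum_ix_ip_i^2\le C\|\nabla f\|^2$.

*Setting (S2).* Let $x(u)$ be the inverse of $u(x)$. Then $\partial_if=\partial_iF/(N\sqrt{\phi''(x_i)})$. For small $\eta$, the point $x^+$ is interior, so $\phi'(x_i^+)=\phi'(x_i)-\eta g_i$. Therefore
$$u_i^+=u_i-\eta g_i/\sqrt{\phi''(x_i)}+O(\eta^2),$$
which proves (8). Finally, (6) gives $\frac\rho2\mathcal D\le\|\nabla F\|\sqrt{2\mathcal D/\sigma}$, so $\mathcal D\le C\|\nabla f\|^2$. ∎

## Appendix C: Proof of Lemma 3

Choose an orthonormal eigenbasis of $H_k$. It is determined at time $t_{k-1}$. Consider one eigendirection, with eigenvalue $\lambda$, and let $\xi_s$ be the component of $\xi^s$ along it. For large $T$ we have $\eta_s|\lambda|<1$. Define the corresponding component of $z_k^t$ by

$$
z^t=\begin{cases}-\displaystyle\sum_{s=t_{k-1}}^{t-1}\eta_s\xi_s\prod_{l=s+1}^{t-1}(1-\eta_l\lambda),&\lambda\ge0,\\[3mm] \displaystyle\sum_{s=t}^{t_{k+1}-1}\eta_s\xi_s\prod_{l=t}^{s}(1+\eta_l|\lambda|)^{-1},&\lambda<0.\end{cases}
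$$

Both expressions satisfy the recursion in (10). The second uses future samples. However, for each fixed $t$, both are sums of bounded martingale differences whose coefficients are known at time $t_{k-1}$.

Suppose such coefficients are bounded in absolute value by deterministic numbers $a_s$. By Azuma's inequality, the sum is then at most $C(\Lambda\sum_sa_s^2)^{1/2}$ in absolute value, except with probability $2T^{-5}$.

For $z^t$, take $a_s=\eta_s$. By (4), this gives $|z^t|\le C\kappa h$.

For $\lambda z^{t_k}$, consider an index $s$ with $\eta_s=2^i/P$. The plateaus with steps $1/P,\dots,2^{i-1}/P$ all lie between $s$ and $t_k$, and their steps sum to $2^i-1$. Use $1-a\le(1+a)^{-1}$ and $\prod(1+a_l)\ge1+\sum a_l$. The coefficient of $\xi_s$ is then at most
$$\frac{2^i}P\cdot\frac{|\lambda|}{1+|\lambda|(2^i-1)}\le\frac{\max\{1,|\lambda|\}}P$$
in absolute value. There are at most $2\Lambda P$ terms, so $|\lambda z^{t_k}|\le C(\Lambda^2/P)^{1/2}=Ch^2$.

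A union bound over at most $4dT$ sums finishes the proof for $T\ge8d$. ∎

## Appendix D: Proof of Lemma 4

Let $\bar u=u^{t_{k-1}}$. On $[t_{k-1},t_{k+1}]$, define
$$y^t=u^t-z_k^t,\qquad w^t=\nabla f(\bar u)+H_k(y^t-\bar u),$$
$$e^t=\nabla f(u^t)-\nabla f(\bar u)-H_k(u^t-\bar u)+b^t.$$
The third derivatives of $f$ are bounded, so $\|e^t\|\le\bar e:=C(B_k^2+h^3)$ for $t<t_{k+1}$. Equations (8) and (10) give
$$y^{t+1}=y^t-\eta_t(w^t+e^t),\qquad w^{t+1}=w^t-\eta_tH_k(w^t+e^t).$$

Take components along an eigenvector with eigenvalue $\lambda$, oriented so that $\omega:=w^{t_k}\ge0$. Suppose $\omega>\bar e$.

- If $\lambda\ge0$, then $w^{t+1}$ is a convex combination of $w^t$ and $-e^t$. Backward induction gives $w^t\ge\omega$ on $[t_{k-1},t_k]$.
- If $\lambda<0$, then $w^t$ is a convex combination of $w^{t+1}$ and $-e^t$. Forward induction gives $w^t\ge\omega$ on $[t_k,t_{k+1}]$.

In either case, this component of $y$ moves by at least $\tau(\omega-\bar e)$ during one cycle. It can move by at most $2B_k+Ch$. Since $\tau\ge1/h$,
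$$\omega\le\bar e+h(2B_k+Ch).$$
This also holds when $\omega\le\bar e$. Hence $\|w^{t_k}\|\le C(B_k+h)^2$.

Finally, $\nabla f(u^{t_k})=w^{t_k}+e^{t_k}-b^{t_k}+H_kz_k^{t_k}$. By (10), its norm is at most $C(B_k+h)^2$. Lemma 2 gives the claim. ∎

## Appendix E: Proof of Lemma 5

Suppose that $K\ge4$ and $B_k>h$ for all $1\le k<K$. We bound $K$ from above. The argument is deterministic on $\mathcal S\cap\mathcal G$.

**Step 1: a denoised trajectory.** For $1\le k\le K-2$ and $t_k\le t\le t_{k+1}$, set
$$\chi_t=\frac1\tau\sum_{s=t_k}^{t-1}\eta_s,\qquad z^t=(1-\chi_t)z_k^t+\chi_tz_{k+1}^t,\qquad y^t=u^t-z^t.$$
The definitions of $z^t$ agree at the cycle boundaries, and $\|z^t\|\le C\kappa h$.

For $t_k\le t<t_{k+1}$, equations (8) and (10) give $y^{t+1}=y^t-\eta_tv^t$, where
$$v^t=\nabla f(u^t)-(1-\chi_t)H_kz_k^t-\chi_tH_{k+1}z_{k+1}^t+b^t+\frac{z_{k+1}^{t+1}-z_k^{t+1}}\tau.$$
Both $H_k$ and $H_{k+1}$ are within $CB_k$ of $\nabla^2f(u^t)$. Also,
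$$\nabla f(y^t)=\nabla f(u^t)-\nabla^2f(u^t)z^t+O(\kappa^2h^2).$$
By (4), the error $e^t:=v^t-\nabla f(y^t)$ therefore satisfies

$$
\|e^t\|\le C\kappa h(B_k+h)\le C\kappa hB_k.\tag{12}
$$

**Step 2: movement forces descent.** Define
$$E_k=\sum_{t=t_k}^{t_{k+1}-1}\eta_t\|v^t\|^2,\qquad Q_k=E_{k-1}+E_k.$$
From here on, $2\le k\le K-2$. The Cauchy–Schwarz inequality gives $B_k\le\sqrt{2\tau Q_k}+C\kappa h$. Since $\kappa\to0$, the last term is at most $B_k/2$ for large $T$. Together with (12), this gives, for large $T$,

$$
Q_k\ge\frac{hB_k^2}{16}\ge\frac{h^3}{16},\qquad\sum_{t=t_k}^{t_{k+1}-1}\eta_t\|e^t\|^2\le C\kappa^2hB_k^2\le\frac{Q_k}8.\tag{13}
$$

Taylor's theorem and $|\langle e,v\rangle|\le\frac14\|v\|^2+\|e\|^2$ give, for small steps,

$$
\Big|f(y^{t+1})-f(y^t)+\eta_t\|v^t\|^2\Big|\le\tfrac12\eta_t\|v^t\|^2+\eta_t\|e^t\|^2.\tag{14}
$$

Put $\Phi_k=f(y^{t_k})+E_{k-1}/4$, also for $k=K-1$. Summing (14) over a cycle,

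$$
\Phi_k-\Phi_{k+1}\ge\frac{E_k}2-\frac{Q_k}8+\frac{E_{k-1}-E_k}4=\frac{Q_k}8.\tag{15}
$$

**Step 3: the Łojasiewicz inequality.** By (13), the sum of $\eta_t\|\nabla f(y^t)\|^2$ over $[t_k,t_{k+1})$ is at most $3Q_k$. So some $t$ in this cycle has $\|\nabla f(y^t)\|^2\le3hQ_k$.

Partial sums of (14) give $|f(y^t)-\Phi_k|\le2Q_k$. The point $y^t$ is within $C\kappa h$ of $u(\mathcal K)$, so (9) applies to it. Hence
$$\operatorname{dist}(\Phi_k,\mathcal V)\le C(hQ_k)^{1/(2\theta)}+2Q_k.$$

Let $W=h^{2/\theta-3}$, so that $W\ge1$. Since $hQ_k\ge h^4/16$ and $1/(2\theta)<1$, we have $(hQ_k)^{1/(2\theta)}\le CWQ_k$. Using (13) and (15),

$$
a_k:=\operatorname{dist}(\Phi_k,\mathcal V)+h^3\le CW\Delta_k,\qquad\text{where }\Delta_k:=\Phi_k-\Phi_{k+1}>0.\tag{16}
$$

**Step 4: counting cycles.** Define
$$\Psi(s)=\int_0^s\frac{dv}{\operatorname{dist}(v,\mathcal V)+h^3}.$$
On $[\Phi_{k+1},\Phi_k]$, the denominator is at most $a_k+\Delta_k$. By (16),
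$$\Psi(\Phi_k)-\Psi(\Phi_{k+1})\ge\frac{\Delta_k}{a_k+\Delta_k}\ge\frac1{1+CW}.$$

Both $f$ and $v^t$ are bounded, so $|\Phi_k|\le C/h$. Since $\mathcal V$ is finite, $\Psi$ varies by at most $C\log(1/h)\le C\Lambda$ on that range. Summing over $k$ gives $K-3\le C\Lambda W$. This is impossible when $K\ge C_0\Lambda W$ with $C_0$ large enough. ∎

## Appendix F: Proof of Lemma 6

If every mode has simplex constraints, take $\mathcal K=\mathcal A$. Otherwise, for each orthant mode $n$, define
$$\mu_{n,r}=\sum_iA_n(i,r)\quad\text{(entropy)},\qquad\mu_{n,r}=\tfrac12\sum_iA_n(i,r)^2\quad\text{(Euclidean)}.$$
Let $\beta(x)$ be the largest value of $|\mu_{n,r}-\mu_{n',r}|$ over all $r$ and all orthant modes $n,n'$. Set
$$\mathcal K_0=\{x\in\mathcal A:\ F(x)\le F(x^0)+2,\ \ \beta(x)\le\beta(x^0)+1\}.$$

**The set $\mathcal K_0$ is compact.** The losses are coercive and bounded below, so every $M_{\mathbf i}$ is bounded on $\mathcal K_0$. By nonnegativity, $\prod_n\max_iA_n(i,r)$ is bounded for each $r$. A simplex column has largest entry at least $1/I_n$. So, for each $r$, the smallest of the $\mu_{n,r}$ is bounded. The bound on $\beta$ then controls the others.

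Let $\mathcal K$ consist of the points of $\mathcal A$ within distance one of $\mathcal K_0$, and apply Lemma 1 to $\mathcal K$. Let $\nu$ be the first exit time from $\mathcal K_0$. For small $V$ the steps have length at most one, so $x^\nu\in\mathcal K_+$ whenever $\nu<\infty$.

**The imbalances are nearly martingales.** For $t<\nu$, both kernels give
$$\mu_{n,r}(x^{t+1})-\mu_{n,r}(x^t)=-\eta_t\langle A_n^t(:,r),g_{n,r}^t\rangle+O(\eta_t^2),$$
where $g^t_{n,r}$ is the corresponding column of $g^t$. For the entropy, this is the expansion of $ae^{-\eta g}$. For the Euclidean kernel, it follows from $|(a-\eta g)_+^2-(a-\eta g)^2|\le\eta^2g^2$ for $a\ge0$.

By multilinearity, with $\ell'$ the derivative in the second argument,
$$\mathbb E_t\langle A_n^t(:,r),g_{n,r}^t\rangle=\frac1{NI_1\cdots I_N}\sum_{\mathbf i}\ell'\big(X_{\mathbf i},M_{\mathbf i}(x^t)\big)\prod_{l=1}^NA_l^t(i_l,r).$$
The right side does not depend on $n$. Up to time $\nu$, each difference $\mu_{n,r}-\mu_{n',r}$ therefore equals its initial value, plus a martingale, plus an error of size at most $CV$.

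**Exit is unlikely.** If $\nu<\infty$, then (6) and (7) give
$$F(x^\nu)\le F(x^0)+1+\sum_{t<\nu}\eta_t\zeta_t+c_2V.$$
We now have finitely many stopped martingales, each with increments bounded by $C\eta_t$. By the maximal form of Azuma's inequality, they all remain in $[-\frac12,\frac12]$ with probability at least $1-Ce^{-c/V}$.

Take $V$ small enough that the error terms are at most $\frac12$. On this event, $\nu<\infty$ would imply $x^\nu\in\mathcal K_0$, a contradiction. ∎

## Appendix G: Proof of Theorem 1

**Part 1).** Put
$$h_*=\big(2(C_0+1)\Lambda^5/T\big)^{\gamma/4},\qquad\text{noting that }4/\gamma=7-2/\theta.$$
Choose $j$ with $h=2^{-j}\in[h_*,2h_*)$. Then $P$ has order $\Lambda^{2-5\gamma}T^\gamma$. As $4/5<\gamma\le1$, this lies in $[T^{3/4},T]$ for large $T$, so stage $j$ is in the schedule. By (5),
$$K\ge\big\lfloor(C_0+1)\Lambda h^{2/\theta-3}\big\rfloor\ge C_0\Lambda h^{2/\theta-3}.$$

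On $\mathcal S\cap\mathcal G$, Lemma 5 gives a score at most $2h\le4h_*$ in this stage. The score of the output is no larger. Lemma 4 holds in every stage, so $\mathcal D(x^{\rm out})\le Ch_*^4$.

Lemma 3 gives the probability bound. The expectation bound follows because $\mathcal D$ is bounded on $\mathcal K_+$.

**Part 2).** For $x\in\mathcal K$, the points $\hat x$ lie in a compact set $\mathcal Y\subset\mathcal A\cap\Omega^d$, by Appendix A. Optimality in (3) gives
$$\rho\big(\phi'(x)-\phi'(\hat x)\big)\in\nabla F(\hat x)+N_{\mathcal A}(\hat x),$$
with $\phi'$ applied entrywise. The left side has norm at most $C\sqrt{\mathcal D(x)}$.

Apply (9) with $G=F$ and $\mathcal C=\mathcal A$, and let $\theta,\mathcal V$ now refer to that choice. Since $\mathcal M(x)=F(\hat x)+\rho\mathcal D(x)$, with $\mathcal D$ bounded and $\theta\ge\frac12$,

$$
\operatorname{dist}(\mathcal M(x),\mathcal V)^\theta\le C\sqrt{\mathcal D(x)},\qquad x\in\mathcal K.\tag{17}
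$$

Put $\eta=T^{-2/3}$ and $\delta=\eta^{1/(2\theta)}$, so that $\delta\ge\eta^{3/4}$. Define
$$\psi(s)=\int_0^s\big(\operatorname{dist}(v,\mathcal V)+\delta\big)^{-\theta}dv.$$
This function is increasing, and $\psi'\le\eta^{-1/2}$. Because $\theta<1$, it is bounded on bounded intervals, uniformly in $\delta$. Also $\log\psi'$ is $(1/\delta)$-Lipschitz, so

$$
\psi(s+\Delta)\le\psi(s)+\psi'(s)\big(\Delta+\Delta^2/\delta\big)\qquad\text{for }|\Delta|\le\delta.\tag{18}
$$

Let $\nu$ be the smaller of $T$ and the first exit time from $\mathcal K$. For $t<\nu$, write
$$q_t=\sqrt{\mathcal D(x^t)},\qquad p_t=\psi'(\mathcal M(x^t)),\qquad\Delta_t=-c_1\eta q_t^2+\eta\zeta_t+c_2\eta^2.$$
For large $T$, we have $|\Delta_t|\le C\eta(q_t+\eta)\le\delta$ and $\Delta_t^2/\delta\le C\eta^{5/4}(q_t^2+\eta^2)$. Combining (7) and (18),
$$\psi(\mathcal M(x^{t+1}))\le\psi(\mathcal M(x^t))-\tfrac{c_1}2\eta p_tq_t^2+\eta p_t\zeta_t+C\eta^{3/2}.$$

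Set $Y=\eta\sum_{t<\nu}p_tq_t^2$ and $Z=\eta\sum_{t<\nu}p_t\zeta_t$. Sum the last inequality, using $T\eta^{3/2}=1$ and $\mathcal M\ge\inf_{\mathcal A}F$. This gives
$$\tfrac{c_1}2Y\le C+Z.$$
Since $\mathbb EZ=0$, we get $\mathbb EY\le C$. Orthogonality of martingale differences then gives
$$\mathbb EZ^2\le C\,\mathbb E\sum_{t<\nu}\eta^2p_t^2q_t^2\le C\eta^{1/2}\,\mathbb EY\le C.$$
Hence $\mathbb EY^2\le C$.

By (17), $1/p_t\le Cq_t+\sqrt\eta$. Considering $q_t\le\sqrt\eta$ and $q_t>\sqrt\eta$ separately gives $q_t\le\sqrt\eta+Cp_tq_t^2$. On $\mathcal S$ we have $\nu=T$, so
$$\frac1T\sum_{t<T}q_t\le\sqrt\eta+\frac{CY}{\eta T}=(1+CY)\,T^{-1/3}.$$
Squaring and taking expectations proves part 2).

**Part 3).** The cyclic schedule has $V\le T^{-1/8}$ by (5), and the constant schedule has $V=T^{-1/3}$. Lemma 6 gives $\Pr(\mathcal S^c)\le C\exp(-cT^{1/8})\le T^{-3}$ for large $T$. Combining this with part 1) gives the last claim. ∎
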